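# Optimal Large-Deviation Control of MDPs with Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite Markov decision processes with strictly positive costs and a Linear Temporal Logic specification that includes a surveillance task. We ask for the best exponential rate at which a single correct strategy can drive to zero the probability that the first $n$ surveillance cycles cost more than $an$. Without any recurrence assumption, we characterize the interior of the set of achievable budget–rate pairs by finite certificates that assign two risk parameters to each state. This determines the optimal rate for all but finitely many budgets $a$. For rational data, the left limit of the optimal rate at a given budget is infinite or the logarithm of a computable algebraic number. We also give an approximation algorithm. An example shows that finite-memory strategies, and the bound obtained from risk-sensitive control, can miss the optimal rate by an arbitrarily large factor.

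## I. INTRODUCTION

Markov decision processes (MDPs) describe systems whose controls have uncertain effects, and Linear Temporal Logic (LTL) describes the missions that such systems must carry out. In persistent surveillance, a natural measure of performance is the average cost per surveillance cycle. Ding et al. [2] posed the problem of minimizing it subject to an LTL formula. Svoreňová, Černá and Belta [1] solved that problem with a strategy played in rounds, drawing on results for mean-payoff parity objectives [3]. See [4] for recent work on such strategies.

An optimal average says little about risk. The operator of a robot that receives $a$ units of fuel per cycle wants to know how unlikely it can be made that $n$ cycles consume more than $an$. A related quantity is central to [1], where the length of a round depends on how many cycles are needed before the realized average is probably close to optimal. There, only the existence of this number is used. Our aim is to find the best possible concentration among all correct strategies.

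Without temporal logic, this is the problem of large-deviation control. It is usually treated by duality with risk-sensitive control [5], under ergodicity assumptions or in particular diffusion models [6]–[8]. The risk-sensitive problem itself has been solved for general finite MDPs [9]. However, rate functions of reducible chains need not be convex [10], and we show that the dual bound can be arbitrarily far from the optimum. Irreducibility is also a poor assumption here, since the product of an MDP with an automaton rarely has it. The complexity of meeting one fixed budget is studied in [11].

The main contribution of this work is a solution for every finite MDP with strictly positive costs and every LTL formula with a surveillance task. To our knowledge, it is new even for the classical average cost per stage with no specification.

- A budget–rate pair is an interior point of the achievable set exactly when it has a finite certificate. The certificate yields a deterministic strategy (Theorem 1).
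- For rational data, the left limit of the optimal rate is exactly computable. Achievability can also be decided up to an error $\delta$ in both budget and rate, in time polynomial in the size of the product, in $1/\delta$, and in the magnitudes of the numerical parameters (Theorem 2).
- Unbounded memory can improve the rate by an arbitrarily large factor. A liveness requirement that costs nothing on average can reduce an infinite rate to a finite one (Sec. V).

Several of our tools have classical origins. Tuning a parameter according to an accumulated surplus goes back to Blackwell [12] and to Mertens and Neyman [13]. Inequalities on level sets appear in [9]. The touching argument in Proposition 2 comes from viscosity solutions [14], and the approximation algorithm follows the pattern of progress measures [15].

Sec. II gives the definitions and Sec. III states the problem. Sec. IV contains the solution and its complexity, and Sec. V works out two examples.

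## II. PRELIMINARIES

We write $y^+=\max\{y,0\}$. For a function $p$ on a set $X$, we write $\{p>\theta\}$ for $\{s\in X\mid p(s)>\theta\}$, and similarly for other comparisons.

### A. MDP Control

**Definition 1.** An *MDP* consists of a finite set $S$ of states, an initial state $s_{init}$, finite non-empty action sets $A(s)$, transition probabilities $\mathbf P(s,\alpha,s')$, a labeling of states by atomic propositions, and costs $g(s,\alpha)>0$.

The smallest and largest costs are $g_{\min}$ and $g_{\max}$. We let $\mathrm{Post}(s,\alpha)=\{s'\mid \mathbf P(s,\alpha,s')>0\}$. Strategies may be randomized and may depend on the whole history. A *stationary* strategy picks one fixed action in each state. Runs are written $s_0\alpha_0s_1\alpha_1\ldots$.

An *end component* (EC) is a non-empty set of states, each with a non-empty set of actions, that is closed and strongly connected under these actions. It is *inside* $Y\subseteq S$ if all its states are in $Y$.

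A *circulation* on $Y$ is a non-negative vector $(x(s,\alpha))_{s\in Y,\alpha\in A(s)}$ such that $\sum_\alpha x(s',\alpha)=\sum_{s,\alpha}x(s,\alpha)\mathbf P(s,\alpha,s')$ for all $s'\in Y$. Every circulation on $Y$ is a sum of circulations supported on ECs inside $Y$. For a weight $f$ on transitions, let $x\cdot f=\sum x(s,\alpha)\mathbf P(s,\alpha,s')f(s,\alpha,s')$.

We use the following facts.

- **(F1)** Under any strategy, on almost every run, the state–action pairs used infinitely often form an EC, the *limit component*. Every limit point of the empirical state–action frequencies is a circulation supported on it.
- **(F2)** For $Z^*\subseteq Z$, one stationary strategy maximizes, from every state, the probability of reaching $Z^*$ without leaving $Z$.
- **(F3)** Suppose that $x\cdot f\ge0$ for every circulation on $Y$, and let $\eta>0$. Consider the event that the first $t$ transitions have total weight at most $-L-\eta t$ for some $t$ not later than the first exit from $Y$. Its probability tends to $0$ as $L\to\infty$, uniformly over strategies.

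The first two are standard [16], [17]. For (F3), Farkas' lemma gives a function $b$, zero outside $Y$, with
$$\sum_{s'}\mathbf P(s,\alpha,s')\big(f(s,\alpha,s')+b(s')\big)\ge b(s)$$
for all $s\in Y$ and $\alpha\in A(s)$. The total weight plus $b(s_t)$, stopped on leaving $Y$, is therefore a submartingale with bounded increments. Summing Azuma's inequality over $t$ proves (F3).

### B. Linear Temporal Logic

LTL formulae are built from atomic propositions with Boolean connectives and the operators $\mathbf X,\mathbf U,\mathbf G,\mathbf F$. Every formula $\phi$ has an equivalent deterministic Rabin automaton [16]. The *product* of an MDP with this automaton is an MDP that inherits the costs and labels and has a list of pairs $(\mathit{Fin},\mathit{Inf})$ of sets of states.

A run of the product is *accepting* if, for some pair, it visits $\mathit{Fin}$ finitely often and $\mathit{Inf}$ infinitely often. Strategies of the MDP and of the product correspond to each other, and satisfaction of $\phi$ corresponds to acceptance. An EC is *accepting* if, for some pair, it avoids $\mathit{Fin}$ and meets $\mathit{Inf}$.

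## III. PROBLEM FORMULATION

As in [1], the specification has the form $\phi=\varphi\wedge\mathbf{GF}\,\pi_{\rm sur}$, where $\varphi$ is any LTL formula. From now on we work in the product. Its state set is $S$, and $N=|S|$.

Let $\chi(s)=1$ if $s$ is labeled by $\pi_{\rm sur}$, and $\chi(s)=0$ otherwise. The cost and the number of completed cycles after $t$ steps are
$$c_t=\sum_{i<t}g(s_i,\alpha_i),\qquad n_t=\sum_{i=1}^t\chi(s_i).$$
The cost $\Gamma_n$ of the first $n$ cycles is $c_t$ at the first time $t$ with $n_t=n$.

We also allow a bound $v\in(0,\infty]$ on the long-run cost. A run is *admissible* if it is accepting, completes infinitely many cycles, and has $\limsup_n\Gamma_n/n\le v$. These properties do not depend on finite prefixes. A strategy is admissible from $s$ if almost every run from $s$ is admissible. For $v=\infty$, admissibility from $s_{init}$ is just almost-sure satisfaction of $\phi$.

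**Definition 2.** A pair $(a,r)$ of positive numbers is *achievable* if there are a strategy admissible from $s_{init}$ and a constant $C$ such that
$$\Pr(\Gamma_n>an)\le Ce^{-rn}\quad\text{for all }n\ge1.$$
The *optimal rate* $R(a)$ is the supremum of such $r$, with $\sup\emptyset=0$.

The function $R$ is non-decreasing. Its left limit at $a$ is denoted $R(a-)$.

**Problem 1.** Determine the achievable pairs and construct strategies that achieve them.

If every state is a surveillance state, then $\Gamma_n/n$ is the average cost per stage. In that case, adding a constant to all costs and to $a$ and $v$ shows that positivity of the costs is no restriction.

We will use the known solution of the average-cost problem. For an EC $E$, let $V_E$ be the minimum of $x\cdot g$ over circulations supported on $E$ with $x\cdot\chi=1$. If $E$ has no surveillance state, then $V_E=\infty$. By (F1), almost every run with limit component $E$ has
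$$\liminf_t c_t/n_t\ge V_E. \tag{1}$$
If $V_E<\infty$, there is a deterministic strategy $\sigma_E$ that stays in $E$, almost surely visits all its states infinitely often, and almost surely has $c_t/n_t\to V_E$. This is the construction by rounds of [1], [3]. Round $i$ spends a bounded number of steps trying to tour $E$, and then follows an optimal stationary strategy for $i$ steps.

## IV. SOLUTION

Fix $a,r>0$. The *surplus* after $t$ steps is $y_t=an_t-c_t$. It changes by at most $D=\max\{a,g_{\max}\}$ in one step.

Risk-sensitive control weighs a surplus $y$ by $e^{-\theta y}$ with one fixed parameter $\theta$. We use two parameters per state. The future risk at $s$ behaves like $e^{-p(s)y}$ for a large surplus and like $e^{m(s)|y|}$ for a large deficit. A controller that is ahead of its budget must therefore not let $p$ decrease, and one that is behind must not let $m$ increase.

We first state the resulting conditions and show that they are necessary. We then construct a strategy from them.

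### A. Certificates

For $\theta\ge0$, the increment of $rn_t-\theta y_t$ along a transition is
$$\xi_\theta(s,\alpha,s')=r\chi(s')-\theta\big(a\chi(s')-g(s,\alpha)\big).$$
Let $Q_\theta(s,\alpha,s')=\mathbf P(s,\alpha,s')\,e^{\xi_\theta(s,\alpha,s')}$.

For $Y\subseteq Z\subseteq S$, call an action $\alpha$ at $s\in Y$ *allowed* if $\mathrm{Post}(s,\alpha)\subseteq Z$. A choice $\pi$ of allowed actions on $Y$ gives a matrix $(Q_\theta(s,\pi(s),s'))_{s,s'\in Y}$. Let $\rho_\theta(Y,Z)$ be the least spectral radius of these matrices. It is $0$ if $Y$ is empty, and $\infty$ if some state of $Y$ has no allowed action.

An EC $E$ is *$\theta$-cheap* if $\theta>0$ and $V_E<a-r/\theta$. It then remains cheap for all larger $\theta$. Given a function $p$ on its states, $E$ is *good* if it is accepting, has $V_E\le v$, and is $(\min_Ep)$-cheap.

**Definition 3.** A *certificate* for $(a,r)$ is a set $X\ni s_{init}$ with functions $p,m\colon X\to[0,\infty)$ that satisfy (A)–(C) for all $\theta\ge0$ and (D) for all real $\theta$.

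- **(A)** $\rho_\theta(\{p=\theta\},\{p\ge\theta\})<1$.
- **(B)** $\rho_\theta(\{m=\theta\},\{m\le\theta\})<1$.
- **(C)** $\rho_\theta(\{p\le\theta\le m\},X)<1$.
- **(D)** From every state of $\{p>\theta\}$, some strategy almost surely reaches, without leaving this set, an EC inside it that is good or $\theta$-cheap.

Conditions (A) and (B) govern large surpluses and large deficits, and (C) governs the passage between them. Condition (D) accounts for the specification. Since cheapness is monotone, it suffices to check (D) for $\theta\in p(X)\cup\{-1\}$.

We need the following Collatz–Wielandt alternative (cf. [18]). Its proof applies to any non-negative kernel in place of $Q_\theta$.

**Proposition 1.** *For $\gamma>0$, we have $\rho_\theta(Y,Z)\ge\gamma$ if and only if there is a non-zero $h\ge0$, vanishing outside $Y$, such that*
$$\sum_{s'}Q_\theta(s,\alpha,s')h(s')\ge\gamma h(s) \tag{2}$$
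*for all $s\in Y$ and all allowed $\alpha$.*

*Proof.* Such an $h$ forces every matrix in question to have spectral radius at least $\gamma$.

Conversely, if some state has no allowed action, its indicator satisfies (2). Otherwise, let $Fh(s)$ be the minimum of the left side of (2) over allowed actions. For $\eta>0$, Brouwer's theorem gives a positive probability vector $h_\eta$ on $Y$ with $Fh_\eta+\eta\mathbf 1=\lambda h_\eta$. The matrix of the minimizing actions has spectral radius at most $\lambda$, so $\lambda\ge\gamma$. Any limit point of $h_\eta$ as $\eta\to0$ satisfies (2). ∎

### B. From a strategy to a certificate

Assume in this subsection that $(a',r')$ is achievable, where $a'<a$ and $r'>r$. Put
$$K=\frac{r'}{a-a'},\qquad \varepsilon=\min\Big\{1,\frac{(r'-r)g_{\min}}{2a'}\Big\}. \tag{3}$$
For $s\in S$ and $y\in\mathbb R$, define
$$W(s,y)=\inf_\sigma\ \mathbb E^\sigma_s\sum_{t\ge0}\exp\big(\varepsilon t+rn_t-K(y+y_t)^+\big). \tag{4}$$
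The infimum is over strategies admissible from $s$, and is $\infty$ if there are none.

We first check that $W(s_{init},0)<\infty$. Take a strategy that achieves $(a',r')$, and split the $t$-th term of (4) into two cases.

- If $c_t\le a'(n_t+1)$, then $y_t\ge(a-a')n_t-a'$ and $n_t\ge g_{\min}t/a'-1$. The term is $O(e^{\varepsilon t-(r'-r)n_t})=O(e^{-\varepsilon t})$.
- Otherwise, let $k$ be the largest integer with $a'k<c_t$. Then $k>n_t$, so $\Gamma_k\ge c_t>a'k$. Also $k\ge g_{\min}t/a'-1$. The expected contribution of this case is at most $\sum_{k\ge g_{\min}t/a'-1}e^{\varepsilon t+rk}Ce^{-r'k}=O(e^{-\varepsilon t})$.

Let $X=\{s\mid W(s,0)<\infty\}$ and $w_s=\log W(s,\cdot)$. Outside $X$, the function $W(s,\cdot)$ is identically infinite. For $s\in X$, the function $w_s$ is finite, non-increasing and $K$-Lipschitz, and $w_s(y)\ge0$ for $y\le0$. Define
$$p(s)=\limsup_{y\to\infty}\frac{-w_s(y)}{y},\qquad m(s)=\liminf_{y\to-\infty}\frac{w_s(y)}{|y|}.$$
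Both lie in $[0,K]$. For every $\eta>0$ there is a constant $C_\eta$ such that
$$w_s(y)\ge\begin{cases}-(p(s)+\eta)\,y-C_\eta,&y\ge0,\\ (m(s)-\eta)\,|y|-C_\eta,&y\le0.\end{cases} \tag{5}$$

**Proposition 2.** *For this triple $(X,p,m)$ and every $\theta\ge0$, the three radii in (A)–(C) are at most $e^{-\varepsilon}$.*

*Proof.* Fix $\theta$ and put $u_s(y)=w_s(y)+\theta y$. The continuation of an admissible strategy after a history of positive probability is admissible. Conditioning (4) on the first step therefore gives, for each $s\in X$ and $y$, an action $\alpha=\alpha(s,y)$ with $\mathrm{Post}(s,\alpha)\subseteq X$ and
$$e^{u_s(y)}\ge e^\varepsilon\sum_{s'}Q_\theta(s,\alpha,s')\,e^{u_{s'}(y')}, \tag{6}$$
where $y'=y+a\chi(s')-g(s,\alpha)$.

Suppose that one of the three radii, $\rho_\theta(Y,Z)$, is at least some $\gamma>e^{-\varepsilon}$. Take $h$ from Proposition 1, and take $\eta>0$ with $\gamma e^{\varepsilon-\eta D}>1$. For $z\in\mathbb R$ and $s\in\operatorname{supp}h$, put
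$$\Psi_z(s,y)=u_s(y)-\log h(s)+\eta|y-z|.$$

*Claim.* If $(s,y)$ minimizes $\Psi_z$ on $\operatorname{supp}h\times[y-D,y+D]$, then $\alpha(s,y)$ is not allowed.

Indeed, minimality gives $e^{u_{s'}(y')}\ge e^{u_s(y)-\eta D}h(s')/h(s)$ for every successor $s'$. If the action were allowed, (6) and (2) would give $1\ge\gamma e^{\varepsilon-\eta D}$. This proves the claim.

*Case (C).* By (5), $u_s(y)\ge-o(|y|)$ as $|y|\to\infty$ for all $s\in Y$. So $\Psi_0$ has a global minimum. The action at that point is allowed because $Z=X$, which contradicts the claim.

*Case (A).* Choose $s^\circ\in\operatorname{supp}h$. Since $p(s^\circ)=\theta$, there are $z_k\to\infty$ with $u_{s^\circ}(z_k)=o(z_k)$. By (5), $u_s(y)\ge-o(y)$ as $y\to\infty$ for $s\in Y$. Hence $\Psi_{z_k}$ has a minimizer $(s^k,y^k)$ on $\operatorname{supp}h\times[0,\infty)$. Comparison with $(s^\circ,z_k)$ gives
$$u_{s^k}(y^k)+\eta|y^k-z_k|\le o(z_k).$$
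It follows that $y^k/z_k\to1$ and $u_{s^k}(y^k)\le o(y^k)$.

For large $k$ we have $y^k>D$, so the claim applies. The action $\alpha(s^k,y^k)$ thus has a successor $s'\in X$ with $p(s')<\theta$. By (5),
$$u_{s'}(y')\ge(\theta-p(s'))\,y^k-o(y^k).$$
By (6), however, $u_{s'}(y')\le u_{s^k}(y^k)+O(1)\le o(y^k)$. As there are finitely many states, this is a contradiction.

*Case (B).* Repeat the argument on $(-\infty,0]$, with $z_k\to-\infty$ and $u_{s^\circ}(z_k)=o(|z_k|)$. A successor outside $Z$ now has $m(s')>\theta$. By (5) it satisfies $u_{s'}(y')\ge(m(s')-\theta)|y^k|-o(|y^k|)$, which gives the same contradiction. ∎

**Proposition 3.** *The triple $(X,p,m)$ satisfies (D).*

*Proof.* Fix $\theta$, let $Z=\{p>\theta\}$, and let $Z^*$ be the union of the good or $\theta$-cheap ECs inside $Z$. Fix $s\in Z$ and $y\ge0$. Take an admissible strategy for which the expected sum in (4) is at most $2W(s,y)$.

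Let $M_t$ be the conditional expectation, given the first $t$ steps, of the terms of that sum with index at least $t$. This is a non-negative supermartingale, and
$$M_t\ge e^{\varepsilon t+rn_t}\,W(s_t,y+y_t).$$
In particular, almost surely the run stays in $X$ and $M_t$ is bounded.

Let $0<\eta\le\varepsilon/(2D)$. If $y+y_t<0$, then $\log M_t\ge\varepsilon t$. Otherwise, (5) and $y_t\le Dt$ give, for every $\lambda\ge p(s_t)$,
$$\log M_t\ge\frac{\varepsilon t}{2}+(rn_t-\lambda y_t)-(\lambda+\eta)y-C_\eta. \tag{7}$$

*The limit component $E$ is almost surely good.* By admissibility and (1), it is accepting and $V_E\le v$. Let $\lambda=\min_Ep$. Since $M_t$ is bounded, (7) applies at all large times $t$ with $p(s_t)=\lambda$, and there are infinitely many of them. At these times,
$$rn_t-\lambda(an_t-c_t)\le-\varepsilon t/2+O(1).$$
Divide by $n_t\le t$ and use (1). This gives $\lambda(a-V_E)\ge r+\varepsilon/2$, so $E$ is good.

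Thus almost every run that stays in $Z$ reaches $Z^*$. If $\theta<0$, then $Z=X$ and we are done.

*For $\theta\ge0$, leaving $Z$ before reaching $Z^*$ can be made unlikely.* Choose $\theta_1\in(\theta,p(s))$, require also that $\eta<\theta_1-\theta$, and fix $\delta>0$. There are arbitrarily large $y$ with $w_s(y)\le-\theta_1y$. For such $y$ large enough, the maximal inequality for non-negative supermartingales shows that, with probability at least $1-\delta$,
$$\log M_t\le-\theta_1y+\log(2/\delta)<0\quad\text{for all }t.$$
Suppose that this holds and that the first exit from $Z\setminus Z^*$, at time $t$, leads outside $Z$. Then (7) applies with $\lambda=\theta$ and gives
$$rn_t-\theta y_t\le-\frac{\varepsilon t}2-(\theta_1-\theta-\eta)y+C_\eta+\log\frac2\delta. \tag{8}$$
No EC inside $Z\setminus Z^*$ is $\theta$-cheap. Hence $x\cdot\xi_\theta\ge0$ for every circulation $x$ on that set. By (F3), the probability of (8) is less than $\delta$ when $y$ is large.

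So $Z^*$ can be reached within $Z$ with probability at least $1-2\delta$. Since $\delta$ is arbitrary, (F2) gives a strategy that does so almost surely. ∎

### C. Controlling the risk

Now let $(X,p,m)$ be any certificate for $(a,r)$. Let $\bar\theta$ be the largest value taken by $p$ or $m$. Then $\Xi=r+\bar\theta D$ bounds $|\xi_\theta|$ for $0\le\theta\le\bar\theta$.

There are constants $\gamma<1$ and $B\ge1$ with the following property. For every $\theta$ and each pair $(Y,Z)$ in (A)–(C), there are allowed actions $\pi$ and a function $h\colon Y\to[1,B]$ such that
$$\sum_{s'\in Y}Q_\theta(s,\pi(s),s')h(s')\le\gamma h(s),\qquad s\in Y. \tag{9}$$
For a single matrix $Q$ with spectral radius below $\gamma$, take $h=\sum_k(Q/\gamma)^k\mathbf 1$. Conditions (A) and (B) involve finitely many non-empty sets. In (C), we have $\{p\le\theta\le m\}\subseteq\{p\le\theta_0\le m\}$ for $\theta$ near $\theta_0$. A choice made at $\theta_0$ therefore works nearby with a slightly larger $\gamma$, and compactness of $[0,\bar\theta]$ gives uniform constants.

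The choices for (A) combine into a stationary strategy $\pi^+$ on $X$ under which $p$ never decreases. Those for (B) give a strategy $\pi^-$ under which $m$ never increases. The choice for (C) at $\theta$ is denoted $\pi^\theta$.

The controller plays in *blocks* of $T$ steps. Put $H=(DT)^2$ and
$$d(s,\tau)=\max\{0,\ p(s)-\tau,\ \tau-m(s)\}.$$
At the start of a block, it sets $\tau=-y/H$, where $y$ is the current surplus. It keeps $\tau$ fixed during the block.

1. While $d(s_t,\tau)=0$, it plays $\pi^\tau$. We put $\theta_t=\tau$.
2. At the first time with $d(s_t,\tau)>0$, it commits for the rest of the block. If $d(s_t,\tau)=p(s_t)-\tau$, it plays $\pi^+$, and from then on $\theta_t=p(s_t)$. Otherwise it plays $\pi^-$, and from then on $\theta_t=m(s_t)$.

Define the potential
$$\Phi(s,y)=\frac{y^2}{2H}-\frac H2\,d(s,-y/H)^2,\qquad U_t=e^{rn_t+\Phi(s_t,y_t)},$$
and the linear functions
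$$\ell_\theta(y)=-\theta y-\frac{H\theta^2}2=\frac{y^2}{2H}-\frac H2\Big(\theta+\frac yH\Big)^2.$$
We always have $\Phi(s,y)=\ell_\theta(y)$ for some $\theta\in[0,\bar\theta]$, and we can take $\theta=p(s)$ when $y\ge0$. Hence
$$\Phi(s,y)\ge-\bar\theta y^+-H\bar\theta^2/2\quad\text{for all }y, \tag{10}$$
$$\Phi(s,y)=-p(s)y-Hp(s)^2/2\quad\text{for }y\ge0. \tag{11}$$

**Proposition 4.** *If $T$ is large enough, then from every state of $X$ and all values of the counters, the expected value of $U$ at the end of a block is at most half its value at the start.*

*Proof.* Number the times of the block $0,\dots,T$. The sequence $\theta_0,\dots,\theta_T$ moves monotonically away from $\tau$. It changes at most $N$ times, and it changes exactly when the run leaves the set $Y$ currently used in (9).

Let $k_t$ count the changes up to time $t$, let $h_t$ be the value at $s_t$ of the current function $h$, and let $\omega_t=\sum_{i<t}\xi_{\theta_i}(s_i,\alpha_i,s_{i+1})$. Choose $\kappa\in(0,1]$ with $\gamma'=\gamma+\kappa Be^\Xi<1$. By (9) and $h_t\ge1$, the process $e^{\omega_t}\kappa^{k_t}h_t/(\gamma')^t$ is a supermartingale. Thus
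$$\mathbb E\,e^{\omega_T}\le B\kappa^{-N}(\gamma')^T. \tag{12}$$

We compare $\omega_T$ with the change of $\log U$. Initially $\Phi(s_0,y_0)=\ell_{\theta_0}(y_0)$. A transition changes $rn+\ell_\theta(y)$ by exactly $\xi_\theta$.

Suppose that the parameter changes from $\theta$ to $\theta+\Delta$ at time $t$. Then $\Delta(\theta-\tau)\ge0$, and so
$$\begin{aligned}\ell_{\theta+\Delta}(y_t)-\ell_\theta(y_t)&=-\Delta(y_t-y_0)-H\Delta(\theta-\tau)-H\Delta^2/2\\&\le|\Delta|DT-H\Delta^2/2\ \le\ 1/2.\end{aligned}$$

At the end of the block, put $\tau'=-y_T/H$, so that $|\tau'-\tau|\le DT/H$. Then
$$\Phi(s_T,y_T)-\ell_{\theta_T}(y_T)=\frac H2\big[(\theta_T-\tau')^2-d(s_T,\tau')^2\big].$$
If $\theta_T$ lies in the closed interval between $\tau$ and $\tau'$, this is at most $1/2$. If it lies above both, then $\theta_T=p(s_T)$, and if it lies below both, then $\theta_T=m(s_T)$. In these two cases $d(s_T,\tau')\ge|\theta_T-\tau'|$, and the difference is at most $0$.

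Altogether, $\log(U_T/U_0)\le\omega_T+(N+1)/2$. The constants in (12) do not depend on $T$, so a large $T$ suffices. ∎

From now on we fix such a $T$.

### D. Almost-sure acceptance

Blocks alone need not satisfy the specification. We combine them with *attempts*, which are made only when enough surplus has been saved.

An attempt keeps a *level* $\lambda\in p(X)$ and stays in $\{p\ge\lambda\}$. Its *slack* is $\lambda y_t-rn_t$. It starts with $\lambda=p(s_t)$ and with slack at least a constant $\Omega>\Xi$. It is *aborted* as soon as the slack is at most $\Xi$. Until then it proceeds in stages, each of the following form.

1. Let $\theta$ be the next value of $p$ below $\lambda$, or $-1$ if there is none. By (D) and (F2), a stationary strategy leads within $\{p\ge\lambda\}$ to an EC $E$ inside this set that is good or $\theta$-cheap. Follow it.
2. If $E$ is good, raise $\lambda$ to $\min_Ep$ and play $\sigma_E$ forever.
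3. Otherwise, play $\sigma_E$ until $\theta y_t-rn_t\ge\Omega$. Then set $\lambda=\theta$ and begin a new stage.

**Proposition 5.** *Throughout an attempt, including the moment at which it is aborted, $y_t>0$ and $U_t\le1$. If $\Omega$ is large enough, every attempt is aborted with probability at most $1/2$. Almost every run on which it is not aborted is admissible.*

*Proof.* A transition changes the slack by at most $\Xi$, so it leaves the slack positive. Positive slack implies $y_t>0$, so raising $\lambda$ does not decrease the slack. The level is lowered only when the new slack is at least $\Omega$. Hence the slack is always positive, and (11) gives $\log U_t\le rn_t-\lambda y_t<0$.

There are at most $N$ stages. Each consists of a journey to $E$ and a stay in $E$. The journey ends almost surely. During the stay, $E$ is $\lambda$-cheap, so the slack would tend to $+\infty$ almost surely if $\sigma_E$ were played forever. In either part, the largest drop of the slack below its starting value is therefore almost surely finite.

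Consider these drops with aborts and the stopping rule of step 3 ignored. Their laws depend only on the level, the starting state and the component, so there are finitely many laws. Choose $\Omega$ so that each drop is less than $(\Omega-\Xi)/2$ with probability at least $1-1/(4N)$. Every stage starts with slack at least $\Omega$, so a union bound gives the second assertion.

Step 3 ends almost surely, since $E$ is $\theta$-cheap. An attempt that is not aborted thus almost surely ends by playing $\sigma_E$ in a good EC. The resulting run is almost surely admissible. ∎

### E. The optimal rate

The strategy $\sigma^*$ starts by playing blocks. Whenever $p(s_t)y_t-rn_t\ge\Omega$ at the end of a block, it starts an attempt. If the attempt is aborted, it returns to playing blocks.

**Theorem 1.** *Consider a finite MDP with strictly positive costs, a formula $\varphi\wedge\mathbf{GF}\,\pi_{\rm sur}$, and $v\in(0,\infty]$. A pair $(a,r)$ of positive numbers is an interior point of the achievable set if and only if it has a certificate. In that case the deterministic strategy $\sigma^*$ achieves it. Consequently,*
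$$R(a-)=\sup\{r>0\mid (a,r)\text{ has a certificate}\}. \tag{13}$$
*Moreover, $R(a)=R(a-)$ for all but finitely many $a>0$.*

*Proof.* By Propositions 2 and 3, every interior point has a certificate. Conversely, let a certificate for $(a,r)$ be given.

*The strategy $\sigma^*$ is admissible.* Suppose that blocks were played forever. By Proposition 4, $U$ would tend to $0$ almost surely along the ends of blocks. By (10), the surplus at these times would eventually be positive, and by (11), $p(s_t)y_t-rn_t$ would tend to $\infty$. So every sequence of consecutive blocks almost surely ends in an attempt. By Proposition 5, almost surely some attempt is never aborted, and the run is admissible.

*It achieves $(a,r)$.* Each maximal sequence of consecutive blocks starts with $U\le1$. This follows from (11) for the first sequence, and from Proposition 5 for the others. The expected number of such sequences is at most $2$. By Proposition 4, the expected sum of $U$ over the starts of all blocks is therefore at most $4$.

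If $\Gamma_n>an$, the $n$-th cycle ends with a negative surplus. Its last transition thus belongs to a block. At the start of that block, the surplus is at most $DT$ and at least $n-T$ cycles are complete. By (10), at that moment
$$U\ge\exp\big(r(n-T)-\bar\theta DT-H\bar\theta^2/2\big).$$
Markov's inequality gives $\Pr(\Gamma_n>an)\le Ce^{-rn}$.

*The pair is an interior point.* The same triple $(X,p,m)$ certifies all nearby pairs. For (A)–(C) this follows from (9), because $\gamma<1$ and $\theta\le\bar\theta$. Condition (D) depends on $(a,r)$ only through finitely many strict inequalities. Together with Sec. IV-B, this also proves (13).

*There are finitely many exceptional budgets.* A non-negative matrix $Q$ has spectral radius below $1$ exactly when $Qh<h$ for some $h>0$. Condition (D) is determined by the set $\{p>\theta\}$ and by which ECs are good or $\theta$-cheap. After finitely many case distinctions, the existence of a certificate is therefore a first-order statement about $(a,r)$ over the real field with exponentiation.

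By Wilkie's theorem [19] this structure is o-minimal, so every definable function of one variable has finitely many discontinuities. This applies to $a\mapsto e^{-R(a-)}$. Since $R(a-)\le R(a)\le R(b-)$ for all $b>a$, the last assertion follows. ∎

### F. Complexity and discussion

**Theorem 2.** *In the setting of Theorem 1, let the probabilities and costs be rational, and let $v$ be rational or infinite.*

1. *For rational $a>0$, the number $e^{R(a-)}$ is algebraic or infinite, and it can be computed exactly.*
2. *Given rationals $a'>0$ and $r'>\delta>0$, an algorithm either reports correctly that $(a',r')$ is not achievable, or returns a certificate for $(a'+\delta,r'-\delta)$. Its running time is polynomial in the encoding length of the product and of the input numbers, and in the values of $a'$, $r'$, $g_{\max}$, $1/g_{\min}$ and $1/\delta$.*

*Proof.* (1) Each finite $V_E$ is the value of a rational linear program. Let $q$ be a common denominator of these values, the costs and $a$. Substitute $z=e^{\theta/q}$ for each parameter $\theta$, including the values of $p$ and $m$, and put $\varrho=e^r$.

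The entries of $Q_\theta$ become Laurent monomials in $z$ and $\varrho$ with rational coefficients. Cheapness becomes the condition that $z>1$ and $z^{q(a-V_E)}>\varrho$. The statement in the proof of Theorem 1 thus becomes a formula about $\varrho$ over the real field, with rational coefficients. Quantifier elimination [20] computes the supremum in (13).

(2) Put $a=a'+\delta$ and $r=r'-\delta$, and take $K$ and $\varepsilon$ from (3). Let
$$\Delta=\frac{\varepsilon}{4D},\qquad J=\lceil K/\Delta\rceil,\qquad\Theta=\{0,\Delta,\dots,J\Delta\}.$$
For $\theta\in\Theta$, compute a rational kernel $\hat Q_\theta$ with $e^{\varepsilon/3}Q_\theta\le\hat Q_\theta\le e^{2\varepsilon/3}Q_\theta$. A *grid certificate* is a triple $(X,p,m)$ with $s_{init}\in X$ and values in $\Theta$ that satisfies (A)–(C) for $\hat Q_\theta$ with $\theta\in\Theta$, and (D) for $\theta\in\Theta\cup\{-1\}$.

*A grid certificate is a certificate.* Only (C) between grid points needs an argument. Let $\theta_0$ be the grid point just below $\theta$. Then $\{p\le\theta\le m\}\subseteq\{p\le\theta_0\le m\}$ and $Q_\theta\le e^{\varepsilon/4}Q_{\theta_0}\le\hat Q_{\theta_0}$.

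*If $(a',r')$ is achievable, a grid certificate exists.* Take the triple of Sec. IV-B, round $p$ up to the grid, and round $m$ down. With the original choices of actions, the matrices of the merged level sets are block triangular. By Proposition 2, their diagonal blocks have spectral radius at most $e^{-\varepsilon+\varepsilon/4+2\varepsilon/3}<1$. The sets in (C) only shrink. The sets in (D) do not change, and good ECs remain good.

*The algorithm.* Start with $X'=S$, $p'\equiv J\Delta$ and $m'\equiv0$. While one of the grid conditions (A)–(D) fails for $(X',p',m')$ at some $\theta$, make the corresponding update below. In the first three cases, $h$ is a witness from Proposition 1 for $\hat Q_\theta$ and $\gamma=1$, found by linear programming.

- If (A) fails, lower $p'$ by $\Delta$ on $\operatorname{supp}h$.
- If (B) fails, raise $m'$ by $\Delta$ on $\operatorname{supp}h$.
- If (C) fails, delete $\operatorname{supp}h$ from $X'$.
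- If (D) fails at a state $s$, set $p'(s)=\theta$.

Any state whose value leaves $\Theta$ is deleted from $X'$.

We show that every grid certificate $(X,p,m)$ satisfies $X\subseteq X'$, and $p\le p'$ and $m\ge m'$ on $X$, at all times.

For the first update, suppose that $Y_0=\operatorname{supp}h\cap\{p=\theta\}$ is non-empty. An action at a state of $Y_0$ whose successors lie in $\{p\ge\theta\}$ is also allowed for the current triple. Those of its successors that lie in $\operatorname{supp}h$ have $\theta\le p\le p'=\theta$, so they lie in $Y_0$. The restriction of $h$ to $Y_0$ then refutes (A) for the grid certificate. Hence $Y_0$ is empty, and the update preserves the invariant.

The second update is symmetric. For the third, apply the same argument to $\operatorname{supp}h\cap X$, which is contained in $\{p\le\theta\le m\}$. For the fourth, if $s\in X$ and $p(s)>\theta$, then the strategy witnessing (D) for the grid certificate would also witness it for the current triple.

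The algorithm stops after at most $2N(J+1)$ updates. If then $s_{init}\in X'$, it has found a grid certificate. Otherwise none exists, and $(a',r')$ is not achievable.

It remains to test (D). Enlarging an EC cannot increase $V_E$. The cheap targets can therefore be found among the maximal ECs inside $\{p'>\theta\}$. The good targets can be found among the maximal accepting ECs, for each Rabin pair, inside the sets $\{p'\ge\lambda\}$ with $\theta<\lambda\in\Theta$. These components, their values $V_E$, and almost-sure reachability are all computable in polynomial time [16]. Finally, $J$ and the bit lengths of the kernels are polynomial in the stated quantities. ∎

The classical duality is a special case of Theorem 1. Suppose that every state is a surveillance state, there is no other constraint, and every stationary strategy induces an irreducible chain. The top level set of $p$ is closed under $\pi^+$, so it is all of $S$. A certificate thus requires $\rho_\theta(S,S)<1$ for some $\theta$. Conversely, $p=m\equiv\theta$ is then a certificate, with (D) following from Jensen's inequality. Since $\rho_\theta(S,S)=e^{r-\theta a+\Lambda(\theta)}$, where $\Lambda(\theta)=\inf_\sigma\limsup_n\frac1n\log\mathbb E^\sigma e^{\theta\Gamma_n}$ is the optimal risk-sensitive cost [5], we obtain
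$$R(a-)=\sup_{\theta\ge0}\big(\theta a-\Lambda(\theta)\big). \tag{14}$$

Our results have some limits. They give a strategy for every positive rate below $R(a-)$, but do not say whether the supremum is attained. They do not determine $R$ at its finitely many jumps. They also exclude the zero costs allowed in [1], except when every state is a surveillance state.

## V. CASE STUDY

**A corridor and a fork.** Fix an integer $k\ge2$ and let $a=k+1$. Every state is a surveillance state, and there is no other constraint. The MDP has six states.

- The robot starts in a *corridor* with two states, of costs $a-1$ and $a+1$. With probability $1/k$, a step leads to the fork. Otherwise it leads to these two states with conditional probabilities $9/10$ and $1/10$.
- The *fork* costs $a$. There the robot chooses one of two regions, which it can never leave.
- The *steady region* is a single state of cost $a-1/k$.
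- The *volatile region* has two states, of costs $a-k$ and $a+k$, entered at each step with probabilities $9/10$ and $1/10$.

Let $0<r<\log(5/3)$. Set $p=m=\log3$ on the corridor and the fork, $p=m=k\log3$ on the steady region, and $p=m=(\log3)/k$ on the volatile region. At the fork, $\pi^+$ chooses the steady region and $\pi^-$ the volatile one.

The spectral radii of the three levels are $(1-\frac1k)\frac35e^r$, $\frac13e^r$ and $\frac35e^r$, all below $1$. Both regions are good, since $\frac45\log3>r$, and (D) follows. Theorem 1 gives
$$R(a)\ge\log(5/3)\quad\text{for every }k.$$

In contrast, every finite-memory strategy has rate at most $(\log40)/k$. Consider the finite graph of pairs consisting of a memory mode and a corridor state, and take a reachable bottom strongly connected component. From anywhere in it, some fixed region is entered within a bounded number of steps with probability bounded below. There are two cases.

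- The region is steady. Then $j$ consecutive expensive corridor steps have probability at least $20^{-j}$, and for large $j$ they leave a deficit that persists to cycle $kj$.
- The region is volatile. Staying in the corridor for $kj$ steps has probability at least $4^{-j}$ and saves at most $kj$. A further $j+O(1)$ expensive volatile steps, of probability at least a constant times $10^{-j}$, then produce a deficit.

The right side of (14) is also at most $(\log40)/k$. Fix $\theta\ge0$ and any strategy, and let $\beta=\theta a-\limsup_n\frac1n\log\mathbb Ee^{\theta\Gamma_n}$. Runs that remain in the corridor give $\beta\le\theta+(\log4)/k$ and $\beta\le\log20-\theta$. Runs that leave at once give $\beta\le\theta/k$ or $\beta\le\log10-k\theta$, according to the region chosen. In either case, $\beta\le(\log40)/k$.

**The price of liveness.** Now take two states, $\mathtt{base}$ and $\mathtt{job}$, with all costs equal to $1$, and let $v=\infty$. Only $\mathtt{base}$ is a surveillance state. There the robot may stay or move to $\mathtt{job}$. From $\mathtt{job}$ it returns with probability $1/2$ at each step. The optimal average cost per cycle is $1$, with or without the mission $\mathbf{GF}\,\mathtt{job}$.

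Let $a>1$. Without the mission, the robot can stay at the base, and $R(a)=\infty$. With the mission, every good EC contains $\mathtt{job}$, and (A) forces $p(\mathtt{job})<\log2$. A certificate therefore needs $r<(a-1)\log2$. Conversely, any constant $p=m\in(r/(a-1),\log2)$ is a certificate. Hence $R(a)=(a-1)\log2$.

## VI. CONCLUSION

For finite MDPs with strictly positive costs and an LTL specification with a surveillance task, we have determined the best exponential rate at which budget overruns can be suppressed, at all but finitely many budgets. The single parameter of risk-sensitive duality is replaced by two parameters per state, and the controller moves between them according to its accumulated surplus. Attainment of the optimal rate, zero costs, and several simultaneous budgets remain open.

## REFERENCES

[1] M. Svoreňová, I. Černá, C. Belta. Optimal control of MDPs with temporal logic constraints. *IEEE CDC*, 2013.

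[2] X. Ding, S. L. Smith, C. Belta, D. Rus. MDP optimal control under temporal logic constraints. *IEEE CDC*, 2011.

[3] K. Chatterjee, L. Doyen. Energy and mean-payoff parity Markov decision processes. *MFCS*, 2011.

[4] M. Dantam, R. Mayr. Mean-payoff-parity and lifting strategies from MDPs to 2-player stochastic games. arXiv:2606.19324, 2026.

[5] R. A. Howard, J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science* 18, 1972.

[6] G. B. Di Masi, Ł. Stettner. Risk-sensitive control of discrete-time Markov processes with infinite horizon. *SIAM J. Control Optim.* 38, 1999.

[7] H. Pham. A large deviations approach to optimal long term investment. *Finance and Stochastics* 7, 2003.

[8] H. Hata, H. Nagai, S.-J. Sheu. Asymptotics of the probability minimizing a "down-side" risk. *Ann. Appl. Probab.* 20, 2010.

[9] R. Cavazos-Cadena, D. Hernández-Hernández. A characterization of the optimal risk-sensitive average cost in finite controlled Markov chains. *Ann. Appl. Probab.* 15, 2005.

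[10] I. H. Dinwoodie. Identifying a large deviation rate function. *Ann. Probab.* 21, 1993.

[11] C. Haase, S. Kiefer. The odds of staying on budget. *ICALP*, 2015.

[12] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[13] J.-F. Mertens, A. Neyman. Stochastic games. *Int. J. Game Theory* 10, 1981.

[14] M. G. Crandall, P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. AMS* 277, 1983.

[15] M. Jurdziński. Small progress measures for solving parity games. *STACS*, 2000.

[16] C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[17] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[18] S. Gaubert, J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. AMS* 356, 2004.

[19] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9, 1996.

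[20] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
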